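# The Optimal Guidance Classifier Determines the Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

SLCD (Oertell et al., 2025) steers a large diffusion model with a small classifier that predicts only the distribution of the final reward. Its theory assumes that the classifier class contains the optimal such predictor. We determine exactly how much of the base model this predictor encodes. Take any almost everywhere continuous reward and two positive real-analytic priors, such as Gaussian-smoothed data distributions. The priors have the same optimal classifier **if and only if** their scores agree, at every noise level, on the subspace on which the reward depends. So unless the reward is constant along some fixed direction, the classifier determines the entire diffusion model. This holds in every dimension, even with two reward bins and from an arbitrarily small window of inputs and noise levels. For Hölder and semialgebraic rewards, the identification extends to smooth priors that are not analytic. We also give a consistent method for recovering the prior, and show that a class with $k$ parameters is realizable for almost no member of a regular family of priors with more than $k$ parameters.

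## 1 Introduction

Classifier guidance divides the work between two models. The diffusion model knows the data, and the classifier knows what is wanted. In SLCD the classifier predicts $R^{\mathrm{prior}}(\cdot\mid x_t,t)$, the law of the reward obtained by finishing the generation from $x_t$ with the base model. This one-dimensional law gives the optimal guidance for every KL penalty. Classifiers of about 10 MB were enough to steer Stable Diffusion in the experiments of Oertell et al. (2025), and their convergence theorem assumes *realizability*: the classifier class contains $R^{\mathrm{prior}}$.

Experience with supervised learning suggests that this assumption is mild. A Bayes classifier $p(y\mid x)$ does not change when the input distribution changes, which is the premise of learning under covariate shift (Shimodaira, 2000). At zero noise, $R^{\mathrm{prior}}$ is a point mass at $r(x)$ and says nothing about the base model. This leads to our question: *which base models share the same optimal classifier?*

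One source of ambiguity is clear. If the reward ignores some coordinates, and these are independent of the rest, their law is invisible. One might expect more, since a scalar reward is constant on hypersurfaces and a radial reward ignores $d-1$ angles. We prove that such nonlinear invariances hide nothing. Only directions along which the reward is constant everywhere can conceal any part of the prior.

Theorem 1 shows that, for analytic priors, the classifier carries the same information as the score projected onto the subspace on which the reward depends. Theorem 2 characterizes the rewards for which the whole prior is identified, without requiring analyticity. Theorem 3 treats approximate classifiers and draws the consequence for realizability.

## 2 Related Work

Classifier guidance was popularized by Dhariwal and Nichol (2021). The distributional classifier comes from Zhou et al. (2025) for language models and from Oertell et al. (2025) for diffusion. Later theory bounds the guidance error in terms of the classification loss (Sahu et al., 2026) or analyzes other estimators of the guidance (Chang et al., 2026), always for a fixed base model.

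The closest result we know is due to Yadin et al. (2024). They recover the denoiser from a classifier that predicts the *noise level*, using a class whose density is a known Gaussian. Grathwohl et al. (2020) store a density in the logits' free additive term, which class probabilities do not reveal. Santurkar et al. (2019) and Makarov and Gerkmann (2026) use classifiers for generation empirically. The full $d$-dimensional denoiser determines the prior by Tweedie's formula (Efron, 2011; see also Liang et al., 2026). In our setting there is no class of known density, and there may be only one observed probability per input.

Our proofs borrow several classical ideas. Short-time heat asymptotics detect nearest points (Varadhan, 1967), and Magnanini and Sakaguchi (2002) used them to prove rigidity. Our focal-point argument is in the spirit of the cylinder theorem of Hartman and Nirenberg (1959), and we use normals to closed sets as in Bony (1969). For non-analytic priors we combine tangent measures (Preiss, 1987) with the microlocal approach to support theorems (Boman and Quinto, 1987).

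## 3 Preliminaries

### 3.1 Diffusion models

The standard forward processes have the form $\alpha_s x_0+\sigma_s Z$, where $x_0$ has prior density $q$ on $\mathbb R^d$ and $Z$ is standard Gaussian. Dividing by $\alpha_s$ and setting $\tau=\sigma_s^2/\alpha_s^2$ reduces them to $x_0+\sqrt\tau Z$. Let $G_\tau$ be the density of $\mathcal N(0,\tau I)$, and write $P_\tau\phi=G_\tau*\phi$. The score is $\nabla\log P_\tau q$.

### 3.2 Reward guided generation

Let $r$ be a bounded Borel reward. The optimal classifier $R^{\mathrm{prior}}$ is the posterior law of $r(x_0)$ (Oertell et al., 2025, Appendix A). To display its dependence on the prior, we write

$$R^q(A\mid x,\tau)=\frac{P_\tau(1_{\{r\in A\}}\,q)(x)}{P_\tau q(x)}.\tag{1}$$

The optimal guidance for the target $p^\star\propto qe^{\eta r}$ is $\nabla_x\log\int e^{\eta a}R^q(da\mid x,\tau)$.

### 3.3 Geometry of the reward

Define the subspaces

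$$\operatorname{Inv}(r)=\{e:\ r(\cdot+te)=r\text{ a.e., for every }t\in\mathbb R\},\qquad E_r=\operatorname{Inv}(r)^\perp,$$

and let $\Pi$ be the orthogonal projection onto $E_r$. Then $r(x)$ is almost everywhere a function of $\Pi x$.

Put $S_a=\{r>a\}$. For a Borel set $S$, let $|S|$ be its Lebesgue measure and let $\operatorname{Inv}(S)=\operatorname{Inv}(1_S)$. Its *essential closure* is

$$\operatorname{cl}S=\{p:\ |S\cap B(p,t)|>0\text{ for all }t>0\}.$$

We call $S$:

- *nontrivial* if $|S|>0$ and $|S^c|>0$;
- *Jordan* if $\operatorname{cl}S\cap\operatorname{cl}S^c$ is null;
- *thick* if each $x$ in a dense subset of $\mathbb R^d\setminus\operatorname{cl}S$ has a nearest point $p\in\operatorname{cl}S$ with $\limsup_{t\to0}t^{-M}|S\cap B(p,t)|>0$ for some $M$.

Thickness only excludes sets that are thin to infinite order.

## 4 Algorithm

SLCD represents the reward law by a histogram, which amounts to replacing $r$ by its binned version. In this section, and in Theorem 3, $r$ therefore takes finitely many values, on sets $C_1,\dots,C_B$. Write $R^q_b$ for the probability of bin $b$.

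The numerator and denominator of (1) solve the heat equation, so

$$\partial_\tau R_b^q-\tfrac12\Delta R_b^q=\nabla R_b^q\cdot\nabla\log P_\tau q.\tag{2}$$

A first attempt is to solve (2) for the score at each point. This gives at most $B-1$ independent equations in $d$ unknowns, so it fails when $B\le d$.

We instead use that (1) is linear in $q$ once the denominator is cleared. Fix a compact *window* $\Omega\subset\mathbb R^d\times(0,\infty)$ of positive measure.

> **Algorithm 1 (recovering the prior from a classifier).**
> Given a classifier $\hat R$ and a family $\mathcal Q$ of priors, return a minimizer $\hat q\in\mathcal Q$ of
> $$J(p)=\sum_{b=1}^B\int_\Omega\big|P_\tau(1_{C_b}p)(x)-\hat R_b(x,\tau)\,P_\tau p(x)\big|\,dx\,d\tau .$$

**Remark 1 (no access to the base model).** The algorithm uses neither samples nor scores. It is a convex problem whenever $\mathcal Q$ is convex. One example, which is also compact in $L^1$, is the family of all $\mu*G_\delta$ with $\mu$ a probability measure on $[-1,1]^d$ and $\delta>0$ fixed.

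## 5 Analysis

Suppose $q$ and $q'$ have the same classifier, and let $h=q'/q$. The argument has two parts.

- **Normal lines.** A noisy point just outside $S_a$ can be explained by a clean point of $S_a$ essentially only through the nearest one. This makes $h$ constant along short normal segments. We show that it is constant along entire normal lines.
- **Focal points.** Normal lines to a curved set focus. A smooth function can be constant along all of them only if its derivatives are too. This forces $h$ to be constant along $E_r$.

We work under either of two assumptions.

**Assumption 1 (analytic priors).** The priors have positive real-analytic densities, and $r$ is continuous almost everywhere.

This covers $\mu*G_\delta$ for *every* probability measure $\mu$, including data on a manifold or a finite training set. These are the output laws of reverse processes that are stopped early.

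**Assumption 2 (smooth priors).** The priors have positive $C^\infty$ densities. For a dense set of $a\in\mathbb R$, either $S_a$ is trivial, or $S_a$ is Jordan and both $S_a$ and $S_a^c$ are thick.

Appendix B verifies the condition on $r$ for all locally Hölder rewards, such as ReLU networks, and for their histograms with almost any bin edges. It also holds for all semialgebraic rewards.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

1. *$R^q(\cdot\mid x,\tau)=R^{q'}(\cdot\mid x,\tau)$ on a set of $(x,\tau)$ of positive measure.*
2. *$\Pi\nabla\log P_\tau q=\Pi\nabla\log P_\tau q'$ on $\mathbb R^d$ for all $\tau>0$.*
3. *For all $(x,\tau)$, the two priors give the same posterior law of $\Pi x_0$.*

Thus the information in the classifier depends on the reward only through $E_r$. Two bins reveal as much as the full reward law whenever they have the same subspace. By item 3, the classifier for one reward also determines the classifier for every other reward that is a function of $\Pi x$.

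**Theorem 2.** *Under Assumption 1 or 2, item 1 above implies $\Pi\nabla\log q=\Pi\nabla\log q'$. The map $q\mapsto R^q$ is injective on the priors allowed by the assumption if and only if $\operatorname{Inv}(r)=\{0\}$.*

For such a reward, a classifier that is Bayes optimal for one base model is not Bayes optimal for any other.

To treat approximate classifiers, put $\|R-R'\|=\sum_b\int_\Omega|R_b-R'_b|$. Call $\{q_\vartheta\}$ a *regular $m$-parameter family* if $\vartheta\mapsto q_\vartheta$ is an injective $C^1$ map from the closed unit ball of $\mathbb R^m$ to $L^1$ whose derivatives $\partial_uq_\vartheta$, $u\ne0$, are nonzero. We require these derivatives to be analytic under Assumption 1 and smooth under Assumption 2.

**Theorem 3.** *Let $r$ take finitely many values, with $\operatorname{Inv}(r)=\{0\}$. Let $\mathcal Q$ be an $L^1$-compact family of priors for which Assumption 1 or 2 holds. Suppose $q\in\mathcal Q$ and $\|\hat R-R^q\|\le\epsilon$.*

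*(a) Algorithm 1 satisfies $\|\hat q-q\|_{L^1}\le\omega(\epsilon)$, where $\omega$ depends only on $(r,\mathcal Q,\Omega)$ and $\omega(\epsilon)\to0$ as $\epsilon\to0$.*

*(b) If $\mathcal Q$ is a regular $m$-parameter family, there is $c>0$ such that*

$$\|R^{q_\vartheta}-R^{q_{\vartheta'}}\|\ge c\,|\vartheta-\vartheta'|\quad\text{for all }\vartheta,\vartheta',$$

*and one can take $\omega(\epsilon)=O(\epsilon)$.*

*(c) In the setting of (b), let $w\mapsto R_w$ be any $L$-Lipschitz family of classifiers indexed by the unit ball of $\mathbb R^k$. The fraction of parameters $\vartheta$ for which some $R_w$ is within $\epsilon$ of $R^{q_\vartheta}$ is at most*

$$(1+2L/\epsilon)^k(4\epsilon/c)^m .$$

*In particular, if $k<m$, realizability fails for almost every $\vartheta$.*

If the training inputs have density bounded below on $\Omega$, Pinsker's inequality converts excess log-loss $\gamma$ into $\epsilon=O(\sqrt\gamma)$. The constant $c$ is not explicit, and Section 6.4 shows that it can be very small. Theorem 3 is therefore consistent with the practical success of small classifiers.

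## 6 Examples

### 6.1 Two bins suffice

Let $r=-1_{\{|x|>1\}}$. The classifier is a single number, the posterior probability that $x_0$ lies in the unit ball. Since $\operatorname{Inv}(r)=\{0\}$, it determines every positive smooth prior in every dimension, including all of its angular structure.

### 6.2 An invariant direction hides information

Suppose $\operatorname{Inv}(r)\neq\{0\}$, and write $x=(y,z)\in E_r\times E_r^\perp$. If $q(y,z)=q_1(y)q_2(z)$, the factor $P_\tau q_2(z)$ cancels in (1). The classifier does not depend on $q_2$.

### 6.3 One noise level is not enough

Let $d=1$ and $r=-1_{\{x<0\}}$. For $\kappa\ge5$, consider the distinct analytic priors

$$q_\kappa(x)\propto\big(x^4+(\kappa-5)x^2+2\big)e^{-x^2/4}.$$

At $\tau=2$, the posterior density of $x_0$ given $x$ is proportional to $e^{xx_0/2}(g''+\kappa g)(x_0)$, where $g(u)=u^2e^{-u^2/2}$. Because $g(0)=g'(0)=0$, its integral over either half-line is $x^2/4+\kappa$ times the integral of $e^{xx_0/2}g(x_0)$ over that half-line. This factor cancels in (1). So all the $q_\kappa$ have the same classifier at $\tau=2$, for every $x$.

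### 6.4 Singular priors need not be identified

Let $d=2$ and $r=-1_{\{|x|^2>2\}}$. Under the prior $\mathcal N(0,1)\otimes(\beta\delta_1+(1-\beta)\delta_{-1})$, the reward depends only on the first coordinate. The classifier is then independent of $\beta$. After the prior is convolved with $G_\delta$, Theorem 2 identifies $\beta$. As $\delta\to0$, however, the classifiers for different $\beta$ converge to the same limit, so $c\to0$.

## 7 Conclusion

The optimal classifier of SLCD has a one-dimensional output, yet it encodes the base model on the whole subspace on which the reward depends. When that subspace is $\mathbb R^d$, exact realizability needs as many parameters as the family of base models has. These are statements about information, and we do not claim an efficient extraction method in high dimension. We also do not treat discrete diffusion, or the case where only the scalar $\mathbb E[e^{\eta r}\mid x,\tau]$ is observed for one $\eta$ and the reward takes more than two values.

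---

Appendix A rewrites equality of classifiers as a bilinear identity. Appendix B verifies the assumptions on the reward. Appendix C proves the theorems using the lemmas of Appendix D.

## A Derivation of the Bilinear Identity

Throughout the appendix, $q$ and $q'$ are smooth integrable functions with $q>0$, and $h=q'/q$. We allow $q'$ to change sign, which is needed for Theorem 3(b). Call a Borel set $S$ *balanced* if

$$P_\tau(1_Sq)\,P_\tau q'=P_\tau(1_Sq')\,P_\tau q\qquad\text{on }\mathbb R^d\times(0,\infty).\tag{3}$$

Both sides are real-analytic in $(x,\tau)$, so it suffices that (3) hold on a set of positive measure. The complement of a balanced set is balanced. By (1), item 1 of Theorem 1 implies that every $S_a$ is balanced.

A *normal line* of a nonempty closed set $F$ is the whole line through a point $x\notin F$ and a nearest point $p\in F$. We use two facts about these lines.

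**Density.** Each $x'$ in the open segment $(p,x)$ has $p$ as its unique nearest point. Hence, if $x_j\to x'$, any nearest points of $x_j$ converge to $p$. A continuous function is therefore constant on every normal line once it is constant on one normal line from each $x$ in a dense subset of $F^c$.

**Alexandrov points.** The function

$$\psi_F(x)=\sup_{p\in F}\big(p\cdot x-\tfrac12|p|^2\big)=\tfrac12\big(|x|^2-\operatorname{dist}(x,F)^2\big)$$

is convex, and every nearest point to $x$ is a subgradient at $x$. Alexandrov's theorem (Villani, 2009, Theorem 14.25) states that for almost every $x$ there is a symmetric matrix $H$ with

$$\sup_{p\in\partial\psi_F(x+u)}|p-\nabla\psi_F(x)-Hu|=o(|u|).$$

We call such $x$ *Alexandrov points*.

## B Discussion on Assumptions 1 and 2

**Lemma 1.**

*(a) If $r$ is continuous almost everywhere, $S_a$ is Jordan for all but countably many $a$.*

*(b) If $r$ is semialgebraic, every nontrivial $S_a$ is Jordan, and it and its complement are thick.*

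*(c) If $r$ is locally Hölder, the conclusion of (b) holds for almost every $a$.*

*Proof.* (a) The set $\operatorname{cl}S_a\cap\operatorname{cl}S_a^c$ consists of discontinuity points of $r$ and points of $\{r=a\}$. Only countably many level sets have positive measure.

(b) A semialgebraic set $S$ has null boundary. For $p\in\operatorname{cl}S$, the inradius of $S\cap B(p,t)$ is a positive semialgebraic function of $t$. It is therefore bounded below by a power of $t$ near zero.

(c) For $\inf r<a<\sup r$, let $\rho(a,x)=\operatorname{dist}(x,S_a)$. This function is continuous in $x$ and monotone in $a$. By Fubini's theorem and the almost everywhere differentiability of monotone functions, for almost every $a$ and then almost every $x$,

$$\rho(a+1/j,x)\le\rho(a,x)+O(1/j)\qquad(j\to\infty).$$

Take such an $x\notin F:=\overline{S_a}=\operatorname{cl}S_a$ that is also an Alexandrov point of $F$, with nearest point $p$. Let $x_j\in F$ be a point of $\overline{S_{a+1/j}}$ nearest to $x$. For small $u$,

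$$x_j\cdot(x+u)-\tfrac12|x_j|^2\le\psi_F(x+u)\le\psi_F(x)+p\cdot u+C|u|^2 .$$

Rearranging gives

$$(x_j-p)\cdot u\le C|u|^2+\tfrac12\big(|x_j-x|^2-\rho(a,x)^2\big)=C|u|^2+O(1/j).$$

Taking $u$ parallel to $x_j-p$ with length $j^{-1/2}$ yields $|x_j-p|=O(j^{-1/2})$.

Let $\alpha\le1$ be a Hölder exponent of $r$ near $p$. Since $r(x_j)\ge a+1/j$, the set $S_a$ contains a ball around $x_j$ of radius $c'j^{-1/\alpha}$. Thus $|S_a\cap B(p,C'j^{-1/2})|\ge c''j^{-d/\alpha}$, and $S_a$ is thick. Apply the same argument to $-r$, discard the levels of positive measure, and use (a). ∎

## C Proof of Main Theorems

**Proposition 1.** *Suppose $r$ and $q$ satisfy Assumption 1 or 2, and $q'$ is correspondingly analytic or smooth, of any sign. If every $S_a$ is balanced, then $\nabla h(x)\in\operatorname{Inv}(r)$ for all $x$.*

*Proof.* Choose a countable dense set $A$ of levels as in Lemma 1(a) or Assumption 2. Then $\operatorname{Inv}(r)=\bigcap_{a\in A}\operatorname{Inv}(S_a)$, and trivial sets may be omitted from this intersection.

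Let $S_a$ be nontrivial, with $a\in A$. We claim that $h$ is constant on all normal lines of $\operatorname{cl}S_a$ and of $\operatorname{cl}S_a^c$. Under Assumption 2 this is Lemma 5. Under Assumption 1, Lemma 4 with $E=\mathbb R^d$ and $k=0$ makes $h$ constant on a segment of each such line, and analyticity extends this to the line. Lemma 3 now gives $\nabla h\in\operatorname{Inv}(S_a)$. ∎

### C.1 Proof of Theorem 1

Write $E=E_r$ and $x=(y,z)\in E\times E^\perp$. The case $E=\{0\}$ is trivial, and the case $E=\mathbb R^d$ follows from Proposition 1, so assume neither holds. For fixed $(z,\tau)$, put

$$Q(y)=\int G_\tau(z-z_1)\,q(y,z_1)\,dz_1,$$

and define $Q'$ likewise. Both are integrable on $E$. Given the observation $(y_1,z)$, the posterior density of $\Pi x_0$ is $G_\tau(y_1-y)Q(y)/P_\tau q(y_1,z)$. Consider the statement

$$\text{for every }(z,\tau),\quad Q'\text{ is a.e. a constant multiple of }Q.\tag{4}$$

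Item 2 says that $P_\tau q'/P_\tau q$ does not depend on $y$. This is equivalent to (4), because Gaussian convolution on $E$ is injective on $L^1$. Also, (4) implies item 3, and item 3 implies item 1. It remains to derive (4) from item 1.

**Step 1: all orders in $\tau$.** Up to null sets, $S_a=T_a\times E^\perp$. For $a$ in the set $A$ above, $T_a$ is Jordan in $E$, and $\bigcap_{a\in A}\operatorname{Inv}(T_a)=\{0\}$.

Let $W_k$ be the analytic functions defined by (5) below. We show by induction that none of them depends on $y$. Suppose this holds for all indices less than $k$, and fix $z$. By Lemma 4 and analyticity, $W_k(\cdot,z)$ is constant on the normal lines of $\operatorname{cl}T_a$ and $\operatorname{cl}T_a^c$ for each nontrivial $T_a$. Lemma 3, applied in $E$, places $\nabla_yW_k$ in $\operatorname{Inv}(T_a)$ for every $a\in A$. Hence $\nabla_yW_k=0$.

**Step 2: from formal series to integrals.** The series in (5) need not converge, so we pass through spherical means. Fix $y,y'$ and set

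$$K(z_1,z_2)=q(y,z_1)q'(y',z_2)-q'(y,z_1)q(y',z_2).$$

By Step 1 and (5), the formal series $\sum_j\frac{\tau^j}{2^jj!}(\Delta_{z_1}+\Delta_{z_2})^jK$ vanishes on the diagonal $z_1=z_2$. In the orthogonal coordinates $u=(z_1+z_2)/\sqrt2$ and $v=(z_1-z_2)/\sqrt2$, this reads

$$(\Delta_u+\Delta_v)^jK(u,0)=0\qquad\text{for all }u\text{ and }j.$$

Expanding the power and inducting on $j$ gives $\Delta_v^jK(u,0)=0$.

The mean of $K(u,\rho\xi)$ over unit vectors $\xi$ is an even real-analytic function of $\rho\in\mathbb R$. By Pizzetti's formula, its Taylor coefficient of order $2j$ at zero is a multiple of $\Delta_v^jK(u,0)$. So this mean vanishes for all $\rho$.

For almost every $(y,y')$, $K$ is integrable. The weight $G_\tau(z-z_1)G_\tau(z-z_2)=G_\tau(\sqrt2z-u)G_\tau(v)$ is radial in $v$, so its integral against $K$ is zero. That is, $Q(y)Q'(y')=Q'(y)Q(y')$. Since $Q>0$, this proves (4). ∎

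### C.2 Proof of Theorem 2

Proposition 1 gives $\Pi\nabla h=0$, which is the first claim. If $\operatorname{Inv}(r)=\{0\}$, then $h$ is constant, and it equals $1$ because both densities have mass one. Otherwise, Section 6.2 with Gaussian factors gives distinct priors with the same classifier. ∎

### C.3 Proof of Theorem 3

(a) By compactness, $0<c_1\le P_\tau p(x)\le c_2$ for all $p\in\mathcal Q$ and $(x,\tau)\in\Omega$. Hence

$$c_1\|R^{\hat q}-\hat R\|\le J(\hat q)\le J(q)\le c_2\epsilon,$$

so $\|R^{\hat q}-R^q\|\le(1+c_2/c_1)\epsilon$. The map $p\mapsto R^p|_\Omega$ is continuous on $\mathcal Q$ and is injective by Theorem 2. Its inverse on the compact image is therefore uniformly continuous.

(b) By (1), the map $\vartheta\mapsto R^{q_\vartheta}|_\Omega$ is $C^1$. Suppose no $c$ exists. Then there are convergent sequences $\vartheta_j\ne\vartheta_j'$ with

$$\frac{\|R^{q_{\vartheta_j}}-R^{q_{\vartheta_j'}}\|}{|\vartheta_j-\vartheta_j'|}\to0,\qquad\frac{\vartheta_j-\vartheta_j'}{|\vartheta_j-\vartheta_j'|}\to u .$$

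By injectivity the sequences have the same limit $\vartheta$, and so $\partial_uR^{q_\vartheta}=0$ almost everywhere on $\Omega$. By the quotient rule, every $S_a$ is then balanced for the pair $q=q_\vartheta$, $q'=\partial_uq_\vartheta$. Proposition 1 makes $q'$ a constant multiple of $q$. Since $\int q'=0$, we get $q'=0$, contradicting regularity. Combining the resulting bound with the estimate in (a) gives $\omega(\epsilon)=O(\epsilon)$.

(c) Cover the unit ball of $\mathbb R^k$ by $(1+2L/\epsilon)^k$ balls of radius $\epsilon/L$. If $R^{q_\vartheta}$ and $R^{q_{\vartheta'}}$ are within $\epsilon$ of classifiers indexed by the same ball, they are within $4\epsilon$ of each other. By (b), $|\vartheta-\vartheta'|\le4\epsilon/c$. Summing volumes gives the bound, and letting $\epsilon\to0$ gives the last claim. ∎

## D Technical Lemmas

### D.1 Functions constant on normal lines

**Lemma 2.** *If $f\in C^\infty(\mathbb R^d)$ is constant on each normal line of a nonempty closed set $F$, then so is every partial derivative $\partial^\alpha f$.*

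*Proof.* By induction it suffices to treat $\nabla f$. Let $\pi$ select a nearest point of $F$, and let $x\notin F$ be an Alexandrov point. Then $\pi$ is differentiable at $x$, and $D=I-\nabla\pi(x)$ is symmetric. For every $s\in\mathbb R$ and every $x'$,

$$f\big(x'+s(\pi(x')-x')\big)=f(x').$$

Differentiate at $x'=x$ and write $x_s=x+s(\pi(x)-x)$. This gives

$$(I-sD)\nabla f(x_s)=\nabla f(x).$$

If $De=\lambda e$ with $\lambda\ne0$, taking $s=1/\lambda$ shows that $e\cdot\nabla f(x)=0$. Thus $D\nabla f(x)=0$, and

$$(I-sD)\big(\nabla f(x_s)-\nabla f(x)\big)=0 .$$

So $\nabla f(x_s)=\nabla f(x)$ for all but finitely many $s$, and for all $s$ by continuity. The density fact in Appendix A finishes the proof. ∎

**Lemma 3.** *Let $S$ be a nontrivial Jordan set. If $f\in C^\infty(\mathbb R^d)$ is constant on each normal line of $F_1=\operatorname{cl}S$ and of $F_2=\operatorname{cl}S^c$, then $\nabla f(x)\in\operatorname{Inv}(S)$ for all $x$.*

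*Proof.* Both $F_i$ are invariant under translation by $\operatorname{Inv}(S)$. A normal line of their section by a translate of $\operatorname{Inv}(S)^\perp$ is a normal line in the whole space. Restricting to these translates, we may assume $\operatorname{Inv}(S)=\{0\}$, and we must show that $f$ is constant.

Suppose it is not. Let $V(x)=\operatorname{span}_\alpha\nabla\partial^\alpha f(x)$. Let $V\neq\{0\}$ be one of these spaces of maximal dimension, and put $U=\{x:V(x)=V\}$.

**Step 1: $U$ is an open cylinder.** Given $x\in U$, choose fields $X_1,\dots,X_l$ of the form $\nabla\partial^\alpha f$ that are a basis of $V$ at $x$. By maximality they are a basis of $V(x')$ for all nearby $x'$. Each $\partial_iX_j$ is again of this form, so it is a combination of $X_1,\dots,X_l$ with continuous coefficients. For $e\perp V$, the vector $(e\cdot X_j)_j$ therefore solves a homogeneous linear ODE along each short ray from $x$. It starts at zero, so it stays zero. Hence $U$ is open.

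On $U$, every $\partial^\alpha f$ has zero derivative along $V^\perp$. For $x\in U$, the points of $x+V^\perp$ at which all the $\partial^\alpha f$ take the same values as at $x$ thus form a relatively open and closed set. It follows that $U=V^\perp\times U_0$ for an open set $U_0\subset V$.

Use coordinates $(y,z)\in V^\perp\times V$. By Fubini's theorem and a translation, we may assume that $0\in U_0$ and that the sections $A_i=\{y:(y,0)\in F_i\}$ have null intersection in $V^\perp$. (When $V^\perp=\{0\}$, null means empty.) By Lemma 2, *any normal line of $F_i$ that meets $\{z=0\}$ is orthogonal to $V$.*

**Step 2: $F_i\subset A_i\times V$.** Fix $i$ and $y$, and let

$$g(\rho)=\min_{|z|=\rho}\operatorname{dist}\big((y,z),F_i\big)^2 .$$

For $\rho>0$, take a minimizer $z$ and a point $p=(y_p,z_p)\in F_i$ nearest to $(y,z)$. Then $z$ is a point of its sphere closest to $z_p$, so $z_p=\lambda z$ for some scalar $\lambda$. If $\lambda\ne1$, the normal line through $(y,z)$ and $p$ meets $\{z=0\}$ and is not orthogonal to $V$, contradicting Step 1. So $z_p=z$.

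Comparing $p$ with the point $(y,\rho'z/\rho)$ now gives

$$g(\rho')\le g(\rho)+(\rho'-\rho)^2\qquad\text{for all }\rho,\rho'>0 .$$

Thus $g$ is constant on $(0,\infty)$, and it equals $g(0)$ by continuity. In particular, $(y,z)\in F_i$ implies $(y,0)\in F_i$.

**Step 3: conclusion.** Since $F_1\cup F_2=\mathbb R^d$, Step 2 gives

$$(A_1\setminus A_2)\times V\subset F_1\subset A_1\times V .$$

Up to null sets, therefore, $S=F_1=A_1\times V$. So $V\subset\operatorname{Inv}(S)=\{0\}$, a contradiction. ∎

### D.2 The small-noise limit

For a splitting $x=(y,z)\in E\times E^\perp$, define $W_k(y,z)$ by the identity of formal power series

$$\sum_{j\ge0}\frac{\tau^j\Delta_z^jq'}{2^jj!}=\Big(\sum_{k\ge0}\tau^kW_k\Big)\sum_{j\ge0}\frac{\tau^j\Delta_z^jq}{2^jj!}.\tag{5}$$

Then $W_0=h$. Each $W_k$ is smooth, and it is analytic if $q$ and $q'$ are.

**Lemma 4.** *Let $S=T\times E^\perp$ be balanced, with $|T|>0$. Suppose $W_j$ does not depend on $y$ for $j<k$. If $y$ has a unique nearest point $p\in\operatorname{cl}T$, then $W_k(y,z)=W_k(p,z)$ for every $z$.*

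*Proof.* Fix $z$, and put $x=(y,z)$ and $c(\tau)=\sum_{j<k}\tau^jW_j(z)$. We show that

$$\frac{P_\tau(1_Sq')(x)}{P_\tau(1_Sq)(x)}=c(\tau)+\tau^kW_k(p,z)+o(\tau^k).\tag{6}$$

The same formula with $T=E$ describes $P_\tau q'/P_\tau q$, with $p$ replaced by $y$. The two ratios are equal by (3), so (6) proves the lemma.

Fix $\epsilon>0$ and let $N=B(p,\epsilon)\times B(z,\epsilon)$. Since the nearest point is unique, there is $\delta>0$ such that $|x-x'|^2\ge|y-p|^2+2\delta$ for all $x'\in\operatorname{cl}S\setminus N$. On the other hand, $|x-x'|^2<|y-p|^2+\delta$ on a subset of $S\cap N$ of positive measure. As $q$ and $q'$ are integrable, the parts of both integrals in (6) outside $N$ are $O(e^{-\delta/2\tau})$ times the denominator. We may discard them.

Let $I(y')=\int_{B(z,\epsilon)}G_\tau(z-z')q(y',z')\,dz'$, and define $I'$ likewise. By Taylor's theorem, $I$ and $I'$ have the asymptotic expansions appearing in (5), uniformly for $y'\in B(p,\epsilon)$. Hence

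$$I'(y')=\big(c(\tau)+\tau^kW_k(y',z)+O(\tau^{k+1})\big)I(y').$$

Integrate against $1_T(y')G_\tau(y-y')$ over $B(p,\epsilon)$. The ratio in (6) is then $c(\tau)+O(\tau^{k+1})$ plus $\tau^k$ times an average of $W_k(\cdot,z)$ over this ball, with nonnegative weights. Let $\tau\to0$ and then $\epsilon\to0$. ∎

### D.3 Entire normal lines without analyticity

**Lemma 5.** *If $S$ is balanced, thick and of positive measure, then $h$ is constant on each normal line of $\operatorname{cl}S$.*

*Proof.* By the density fact, it suffices to treat a normal line whose nearest point $p$ satisfies the volume condition in the definition of thickness. Translate so that $p=0$. Let $n$ be the unit direction of the line, oriented so that some ball $B(\rho n,\rho)$ misses $\operatorname{cl}S$. Put

$$K(x,x')=q(x)q'(x')-q'(x)q(x').$$

We must show that $K(0,sn)=0$ for every $s\in\mathbb R$.

**Step 1: an exact identity.** Let $\sigma$ be the image of the finite signed measure $1_S(x)K(x,x')\,dx\,dx'$ under the map

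$$(x,x')\mapsto(m,e)=\big(x+x',\ |x|^2+|x'|^2\big).$$

Writing (3) as a double integral and expanding the squares gives $\int\exp(\theta\cdot m-\lambda e)\,d\sigma=0$ for all $\theta\in\mathbb R^d$ and $\lambda>0$. Uniqueness of Laplace transforms gives $\sigma=0$.

Let $\chi\in C_c^\infty(\mathbb R^d)$, and choose $\beta\in C_c^\infty(\mathbb R)$ with $\beta(|m|^2)=1$ on the support of $\chi$. Since $x\cdot x'=(|m|^2-e)/2$, we may integrate $\chi(m)\beta(e)\exp(i\,x\cdot x'/t)$ against $\sigma$ for any $t>0$. Substituting $x'=m-x$ yields

$$\int_S e^{-i|x|^2/t}\,\Gamma(x,x/t)\,dx=0,\tag{7}$$

where

$$\Gamma(x,\zeta)=\int e^{i\zeta\cdot m}\chi(m)\,\beta\big(|x|^2+|m-x|^2\big)K(x,m-x)\,dm .$$

The amplitude is smooth and compactly supported in $(x,m)$. So $\Gamma$ is continuous and decays faster than any power of $|\zeta|$, uniformly in $x$.

**Step 2: rescaling at $p$.** By thickness, there is $M>d$ such that $\phi(t)=t^{-M}|S\cap B(0,t)|$ is unbounded near zero. The function $\phi$ is continuous and is at most $Ct^{d-M}$. For large $j$, let $t_j$ be the largest solution of $\phi(t)=j$. Then $t_j\to0$, and $\phi(t)\le j$ for $t\ge t_j$. Define

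$$\nu_j(A)=\frac{|S\cap t_jA|}{|S\cap B(0,t_j)|}.$$

These measures satisfy $\nu_j(B(0,1))=1$ and $\nu_j(B(0,\ell))\le\ell^M$ for $\ell\ge1$. A subsequence converges vaguely to a positive measure $\nu$ of polynomial growth, with mass at least one on the closed unit ball. The balls $t_j^{-1}B(\rho n,\rho)$ exhaust $\{\zeta\cdot n>0\}$, so $\nu$ is supported in $\{\zeta\cdot n\le0\}$.

Substitute $x=t_j\zeta$ in (7) and divide by $|S\cap B(0,t_j)|$. The uniform growth and decay bounds let us pass to the limit:

$$\int\Big(\int e^{i\zeta\cdot m}\chi(m)K(0,m)\,dm\Big)\nu(d\zeta)=0\qquad\text{for every }\chi\in C_c^\infty(\mathbb R^d).\tag{8}$$

**Step 3: one-sided support.** Suppose $K(0,s_0n)\ne0$. Write $m=sn+m'$ and $\zeta=\zeta_1n+\zeta'$, with $m',\zeta'\perp n$. Dividing by $K$ near $s_0n$, we can arrange that $\chi(m)K(0,m)=\varphi(s)b(m')$. Here $\varphi$ is any test function supported in a fixed small interval around $s_0$, and $b$ is any test function supported in a fixed small ball around zero.

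Take $b=b_0*b_0$, with $b_0\ge0$ even, nonzero and of sufficiently small support. Its Fourier transform $\hat b$ is nonnegative, and it is positive on the closed unit ball. (For $d=1$, take $\hat b=1$.) Let $\nu_1$ be the image of $\hat b(\zeta')\nu(d\zeta)$ under $\zeta\mapsto\zeta_1$. This is a nonzero positive measure of polynomial growth on $(-\infty,0]$.

The function $s\mapsto\int e^{is\zeta_1}\nu_1(d\zeta_1)$ is holomorphic for $\operatorname{Im}s<0$ and grows at most polynomially in $1/|\operatorname{Im}s|$. By (8), its distributional boundary value vanishes on an interval around $s_0$. A holomorphic function with these properties vanishes identically (Hörmander, 1990, Theorem 3.1.15). But its value at $s=-i$ is $\int e^{\zeta_1}d\nu_1>0$, a contradiction. ∎
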